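# THE LIMITS OF THE LAURENT–MASSART ESTIMATORS OF A QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Massart (2000) estimate $\|s\|^2$ in Gaussian noise by maximizing a penalized squared norm over a weighted collection of linear models. We determine how well such an estimator can perform when the subspaces are arbitrary, the penalty satisfies the condition of their main theorem and their series of weights is bounded. A given estimator can be far better than its risk bound. Nevertheless, there is always a second collection whose risk bound is, at every $s$, at most a constant times the actual risk of the first, up to a term of order $n^{-2}$. This identifies the best risk in the class over every parameter set. On Besov and $l_p$-bodies with $p<2$ we compute the best rate, logarithms included. The powers of $n$ obtained by Laurent and Massart, which are known not to be minimax, cannot be improved by any choice of models, whereas their logarithmic factor can. On closed solid subsets of $\mathbb R^N$, a minimax risk $k^2/n^2$ with $k\ge1$ becomes at worst $k^3/n^2$ up to logarithms, and the exponent 3 is attained. We also answer negatively their question about the estimator of Gayraud and Tribouley.

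## 1. Introduction

*The framework.* Let $L$ be an isonormal process on a separable Hilbert space $\mathbb H$. The data are
$$Y(t)=\langle s,t\rangle+n^{-1/2}L(t),\qquad t\in\mathbb H,$$
and the target is $\theta=\|s\|^2$. Laurent and Massart (2000), hereafter LM, take countably many finite-dimensional subspaces $S_m$, with projection estimators $\hat s_m$, and set
$$\hat\theta=\sup_m\big(\|\hat s_m\|^2-\operatorname{pen}(m)\big).\tag{1.1}$$
Their main theorem allows any subspaces, provided the penalty is large enough for a union bound. We ask what can be achieved by making the best possible use of this freedom.

*Earlier results.* On ellipsoids and hyperrectangles, nested models give the minimax rate of Donoho and Nussbaum (1990), up to the logarithm that Efromovich and Low (1996) proved necessary for adaptation. On Besov and $l_p$-bodies with $p<2$, smoothness $\alpha$ and $\alpha'=\alpha+1/2-1/p>0$, LM obtained the quadratic risk
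$$\min\big\{n^{-8\alpha'/(1+4\alpha')},\ n^{-4\alpha/(1+2\alpha)}\big\}+n^{-1},\tag{1.2}$$
up to logarithms, and asked whether it is optimal.

Cai and Low (2005) showed that the minimax rate is $n^{-2+p/(1+2p\alpha')}+n^{-1}$. They also showed that a single quadratic estimator cannot beat $n^{-8\alpha'/(1+4\alpha')}$. Cai and Low (2006) built an optimally adaptive estimator from nonquadratic pieces and compared its risk with the *upper bound* (1.2).

These results leave open whether the gap comes from the models LM chose, from their analysis, or from the method itself. We know of no lower bound that covers (1.1) with arbitrary subspaces. The lower bounds of Birgé and Massart (2007) address a different matter, namely the estimation of $s$ with too small a penalty.

*Description of the results.* Theorem 1 is a converse to the main theorem of LM. It turns every lower bound for their class of estimators into a question of approximation theory, whatever the parameter set. Theorem 2 solves that question for Besov bodies with $p<2$ and shows that (1.2) is intrinsic to the method. In particular, suppose that
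$$1<p<2,\qquad \frac1{2p}<\alpha<\min\Big(\frac12,\ \frac1p-\frac14\Big).\tag{1.3}$$
Then efficient estimators exist [Cai and Low (2005)], but no estimator covered by the theorem of LM, with a bounded series of weights, has maximal risk $O(1/n)$.

Theorem 3 finds, up to logarithms, the largest possible loss of the method on closed solid subsets of $\mathbb R^N$. Theorem 4 concerns a question of LM (Section 3.3.1): does their theorem remain true when the penalty is used only to select a model, which is then debiased? It does not. The debiased estimator can be polynomially worse than their bound. With suitable models, it can also be polynomially better than every estimator in their class.

Our lower bounds concern this class of estimators and are not minimax lower bounds. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are numerical unless stated otherwise.

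## 2. A converse for penalized estimators

**2.1. The class of estimators.** A *collection* $\mathcal C$ is a finite or countable family of subspaces $S_m$, of dimensions $1\le D_m<\infty$, together with weights $x_m\ge0$ such that
$$\Sigma=1\vee\sum_mD_me^{-x_m}<\infty .$$
It is *normalized* if $\Sigma=1$. An *LM estimator* is an estimator (1.1) with
$$n\operatorname{pen}(m)\ \ge\ \phi_m:=D_m+1+2\sqrt{(D_m+1)x_m}+2x_m.\tag{2.1}$$
The model $\{0\}$ may be added with zero penalty. These are the assumptions of LM for quadratic loss. Everything may depend on $n$, and $\Sigma$ is bounded in the theorems in which LM apply their result.

For any estimator $\hat\theta$, put
$$\Delta=\hat\theta-\theta-2L(s)/\sqrt n,\qquad \mathcal R_s(\hat\theta)=\mathbb E_s\Delta^2 .$$
Then $\mathbb E_s(\hat\theta-\theta)^2\le2\mathcal R_s(\hat\theta)+8\theta/n$. Let $s_m$ be the projection of $s$ on $S_m$. Theorem 1 of LM, with $r=2$, states that
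$$\mathcal R_s(\hat\theta)\le C\inf_m\Big[\|s-s_m\|^4+\frac{D_m}{n^2}+\Big(\operatorname{pen}(m)-\frac{D_m}n\Big)^2\Big]+\frac{C\Sigma}{n^2}.\tag{2.2}$$
When (2.1) is an equality, this gives
$$\mathcal R_s(\hat\theta)\le C\Big(\rho(s,\mathcal C)^2+\frac{\Sigma}{n^2}\Big),\qquad 
\rho(s,\mathcal C)=\inf_m\Big[\|s-s_m\|^2+\frac{\sqrt{D_mx_m}+x_m+1}n\Big].\tag{2.3}$$

**2.2. Why the bound cannot simply be reversed.** Take $M$ orthogonal lines with weights $\log M$, equality in (2.1), and $s=0$. Then $n\rho\asymp\log M$. The largest of $M$ independent $\chi^2_1$ variables is $2\log M+O_P(\log\log M)$, so $n|\hat\theta|$ is only of order $\sqrt{\log M}$. By fitting noise, the maximum has recovered nearly all of the penalty. A lower bound on $\rho$ is therefore not a lower bound on the risk.

The proof below separates the two parts of a selected model. Imagine running the selection twice, with the same signal and independent noises. The directions that fit the signal are common to both runs, while those that fit the noise are not. An approximate intersection of the two selected models should thus be a small model that still approximates $s$.

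**2.3. The main theorem.**

**THEOREM 1.** *For every collection $\mathcal C$ there is a normalized collection $\mathcal C'$ with the following property. Let $\hat\theta$ be an LM estimator built on $\mathcal C$. If $s\in\mathbb H$ and $A\ge\sqrt\Sigma$ satisfy $\mathbb P_s(n\Delta>-A)\ge1/4$, then*
$$\rho(s,\mathcal C')\le C\sqrt{\log(e\Sigma)}\;\frac An .$$

For a nonempty set $\mathcal S\subset\mathbb H$, define
$$\Gamma_n(\mathcal S)=\inf_{\mathcal C\text{ normalized}}\ \sup_{s\in\mathcal S}\rho(s,\mathcal C).$$

**COROLLARY 1.** *For every $\mathcal S$ and every $n$, some LM estimator with $\Sigma=1$ satisfies $\sup_{\mathcal S}\mathcal R_s(\hat\theta)\le C\,\Gamma_n(\mathcal S)^2$. Every LM estimator satisfies*
$$\sup_{s\in\mathcal S}\mathcal R_s(\hat\theta)+\frac{\Sigma}{n^2}\ \ge\ \frac{c\,\Gamma_n(\mathcal S)^2}{\log(e\Sigma)},\tag{2.4}$$
*and (2.4) also holds with $\mathbb E_s(\hat\theta-\theta)^2$ in place of $\mathcal R_s(\hat\theta)$.*

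COMMENTS. (i) The quantity $\Gamma_n$ involves no probability. It measures how well $\mathcal S$ is approximated by $e^x$ subspaces of dimension $D$, at a price $(\sqrt{Dx}+x)/n$. It is thus a penalized version of the nonlinear Kolmogorov widths of Temlyakov (1998). No convexity, symmetry or compactness is assumed.

(ii) The term $\Sigma/n^2$ in (2.4) also appears in (2.2). Letting $\Sigma$ grow with $n$ can therefore improve the guarantee (2.2) by at most a logarithmic factor.

(iii) The collection $\mathcal C'$ does not depend on $s$. Theorem 1 therefore constrains adaptation as well as maximal risks.

## 3. The Gaussian sequence model

We now take $s=(\beta_\lambda)_{\lambda\ge1}$ and observe $Y_\lambda=\beta_\lambda+n^{-1/2}\varepsilon_\lambda$, with independent standard normal $\varepsilon_\lambda$. The subspaces in the lower bounds remain arbitrary. They need not be spanned by coordinates.

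**3.1. Besov and $l_p$-bodies with $p<2$.** Let $\Lambda(l)=\{2^l,\dots,2^{l+1}-1\}$ and
$$R_l=2^{l\alpha'}\Big(\sum_{\lambda\in\Lambda(l)}|\beta_\lambda|^p\Big)^{1/p}.$$
The Besov body $\mathcal B_{\alpha,p,q}(R)$ is defined by $\|(R_l)_{l\ge0}\|_q\le R$. The $l_p$-body $\{\sum\lambda^{p\alpha'}|\beta_\lambda|^p\le R^p\}$ lies between two Besov bodies with $q=p$. Put $\tau=2/p-1$, so that $2\alpha=2\alpha'+\tau$, and
$$\psi_n=\begin{cases}
n^{-2\alpha/(1+2\alpha)},&\alpha<\tau,\\[2pt]
n^{-2\alpha/(1+2\alpha)}(\log n)^{-2/(q(1+2\alpha))},&\alpha=\tau,\\[2pt]
n^{-4\alpha'/(1+4\alpha')}(\log n)^{(2\alpha'-\tau)/(1+4\alpha')},&\alpha>\tau.
\end{cases}$$

**DEFINITION 1.** For integers $0\le i\le J$ and $r\ge1$, cut $\Lambda(J+r)$ into $2^{i+r}$ blocks of length $2^{J-i}$. A model of type $(J,i)$ is spanned by the levels $0,\dots,J$ together with $k_r=\lfloor2^i/r^3\rfloor$ blocks of level $J+r$, for each $r$. Its weight is $4\cdot2^i+2J+3$. The *block estimator* is the LM estimator built on all these models, with equality in (2.1).

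Within each type, the maximum is found by sorting block energies. The construction applies the compression scheme of Birgé and Massart (2000) to blocks of coefficients. The case $i=J$ gives the sparse models used by LM.

**THEOREM 2.** *Let $0<p<2$, $0<q\le\infty$, $\alpha'>0$ and $R>0$. The following hold for $n\ge n_0$, where $c$, $C$ and $n_0$ depend on $(\alpha,p,q,R)$.*

(i) *The block estimator has $\Sigma=1$ and satisfies $\sup_{\mathcal B_{\alpha,p,q}(R)}\mathcal R_s(\hat\theta)\le C\psi_n^2$.*

(ii) *Every LM estimator satisfies*
$$\sup_{s\in\mathcal B_{\alpha,p,q}(R)}\mathcal R_s(\hat\theta)+\frac\Sigma{n^2}\ \ge\ \frac{c\,\psi_n^2}{\log(e\Sigma)},$$
*and the same holds with $\mathbb E_s(\hat\theta-\theta)^2$ in place of $\mathcal R_s(\hat\theta)$.*

COMMENTS. (i) For bounded $\Sigma$ the two bounds match. The block estimator does not depend on $(\alpha,p,q,R)$, while (ii) allows these parameters to be known.

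(ii) Theorem 4 of LM treats $q=\infty$. For $\alpha\le\tau$ their rate is exactly the best in the class. For $\alpha>\tau$ their bound on the risk can be divided by $(\log n)^{2\tau/(1+4\alpha')}$, and by no larger order.

(iii) Under (1.3), $n\psi_n^2$ grows like a power of $n$. Hence the change of regime that LM found at $p=4/3$ cannot be removed by changing the models.

**3.2. Solid sets.** A set $\mathcal S\subset\mathbb R^N$ is *solid* if it contains $t$ whenever it contains some $s$ with $|t_\lambda|\le|s_\lambda|$ for all $\lambda$.

**THEOREM 3.** (i) *Let $\mathcal S\subset\mathbb R^N$ be nonempty, closed and solid. Suppose that some estimator of $\theta$ has quadratic risk at most $k^2/n^2$ on $\mathcal S$, where $k\ge1$. Then some LM estimator with $\Sigma=1$ satisfies*
$$\sup_{s\in\mathcal S}\mathbb E_s(\hat\theta-\theta)^2\le Cn^{-2}\big[k^3\log(N+1)+k^2\log^2(N+1)\big].$$

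(ii) *For every sufficiently large power $k$ of 4, there is a closed solid set, with $N=512k^3$, whose minimax quadratic risk is at most $Cn^{-2}k^2\log^2k$. On this set every LM estimator with $\Sigma=1$ has maximal quadratic risk at least $cn^{-2}k^3$.*

COMMENTS. The logarithms are not claimed to be sharp. Part (i) combines the second moment method [see Ingster and Suslina (2003)] with a greedy construction in the spirit of Kleitman and Winston (1982). Jia and Polyanskiy (2025) prove a different general comparison on convex sets of this kind, between testing and the estimation of $s$.

**3.3. Selecting and then debiasing.** For a finite collection, let $\hat m$ attain the maximum in (1.1). Following Gayraud and Tribouley (1999), put
$$\tilde\theta=\|\hat s_{\hat m}\|^2-D_{\hat m}/n .$$

**THEOREM 4.** (i) *For every sufficiently large $A$ there is a finite normalized collection, with equality in (2.1), such that $\rho(0,\mathcal C)\le5A/n$ but $\mathbb P_0(\tilde\theta\ge A^2/n)\ge1/2$. Hence (2.2) fails for $\tilde\theta$.*

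(ii) *If $n\operatorname{pen}(m)=D_m+K(\phi_m-D_m)$ with $K>1$, then $\tilde\theta$ satisfies (2.3) for every finite collection, with a constant depending only on $K$.*

(iii) *Let $0<p<2$, $\alpha'>0$, $R>0$ and $n\ge2$. There is a finite normalized collection, with equality in (2.1), for which*
$$\sup_{s\in\mathcal B_{\alpha,p,\infty}(R)}\mathcal R_s(\tilde\theta)\le C(\alpha,p,R)\,n^{-2+p/(1+2p\alpha')}\log^2n .$$

COMMENTS. The collection in (iii) depends on $(\alpha,p)$. Its rate is that of Cai and Low up to a logarithmic factor, and it is smaller than $\psi_n^2$ by a power of $n$.

## 4. Proof of the main theorem

**4.1. Two lemmas on subspaces.** Let $S$ and $S'$ be finite-dimensional subspaces with projections $P$ and $P'$. Write $S\wedge S'$ for the span of the eigenvectors of $PP'P$ with eigenvalue at least $1/2$.

**LEMMA 1.** *We have $\dim(S\wedge S')\le\min\{\dim S,\,2\operatorname{tr}(PP')\}$ and, for every $\mu$,*
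$$\operatorname{dist}^2(\mu,S\wedge S')\le5\big[\operatorname{dist}^2(\mu,S)+\operatorname{dist}^2(\mu,S')\big].$$

PROOF. The first claim holds because $S\wedge S'\subset S$ and $\operatorname{tr}(PP'P)=\operatorname{tr}(PP')$. Let $b$ and $b'$ be the two squared distances on the right, and let $v$ be the component of $P\mu$ orthogonal to $S\wedge S'$. Diagonalizing $PP'P$ on $S$ gives
$$\tfrac12\|v\|^2\le\|(I-P')P\mu\|^2\le(\sqrt b+\sqrt{b'})^2 .$$
Finally, $\operatorname{dist}^2(\mu,S\wedge S')=b+\|v\|^2$. □

The next lemma replaces a random subspace by a short list. It adapts the double sampling proof of the $\varepsilon$-net theorem of Haussler and Welzl (1987), and it does not involve the dimension of $\mathbb H$.

**LEMMA 2.** *Let $\nu$ be a probability on countably many subspaces of dimension at most $D$, where $D\ge1$, and let $0<\varepsilon\le1$. There is a list of at most $C(D/\varepsilon)^3$ of these subspaces such that, for all $\mu\in\mathbb H$ and $d\ge0$, if $\nu\{S:\operatorname{dist}(\mu,S)\le d\}\ge\varepsilon$, then some member of the list is within $3d$ of $\mu$.*

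PROOF. Let $t\ge8/\varepsilon$ and suppose that every list of length $t$ fails. Draw $S_1,\dots,S_{2t}$ independently from $\nu$, and choose $(\mu,d)$ for which the first $t$ fail. By Chebyshev's inequality, with probability at least $1/2$, at least $\varepsilon t/2$ of the last $t$ are within $d$ of $\mu$. In that case let $\mu'$ be the projection of $\mu$ on one of them, say $S_i$. The set
$$I=\{l\le2t:\operatorname{dist}(\mu',S_l)\le2d\}$$
has at least $\varepsilon t/2$ elements, all larger than $t$.

Fix the sample and $i$. As $\mu'\in S_i$ and $d$ vary, the vectors $(\operatorname{dist}^2(\mu',S_l)-4d^2)_{l\le2t}$ lie in a linear space of dimension at most $D^2+1$. By Sauer's lemma, and summing over $i$, there are at most $(2t+1)^{D^2+2}$ possible sets $I$.

A uniform random permutation of the sample sends a given set of size at least $\varepsilon t/2$ into the second half with probability at most $2^{-\varepsilon t/2}$. Hence
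$$\tfrac12\le(2t+1)^{D^2+2}\,2^{-\varepsilon t/2}.$$
This is false for $t=\lceil C(D/\varepsilon)^3\rceil$ with $C$ large. □

**4.2. Proof of Theorem 1.** Put $\mu=\sqrt n\,s$ and $X=\sqrt n\,Y$. Let $P_m$ be the projection on $S_m$, and put
$$b_m=\|\mu-P_m\mu\|^2,\qquad T(\mu)=2X(\mu)-\|\mu\|^2,$$
$$V_m=\|P_mX\|^2-\phi_m-T(\mu)=\|P_mL\|^2-b_m-2L(\mu-P_m\mu)-\phi_m .$$
Here $P_mX$ and $P_mL$ are the vectors representing the restrictions of $X$ and $L$ to $S_m$.

*Step 1. Reductions.* Lowering the penalty to $\phi_m/n$ increases $\hat\theta$. Replacing the model $\{0\}$, if present, by a line of weight 1 lowers $n\hat\theta$ by at most $C$ and at most doubles $\Sigma$. If $x_m<1$, then $D_m\le e\Sigma$, so raising $x_m$ to 1 changes $\phi_m$ by at most $C\sqrt\Sigma$. After multiplying $A$ by a bounded factor, we may therefore assume that
$$x_m\ge1,\qquad A=2^a\ge\sqrt\Sigma\ \text{ with }a\in\mathbb N,\qquad \mathbb P(\exists m:V_m>-A)\ge\tfrac14 .$$
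We say that $m$ *succeeds* when $V_m>-A$. Put $w_m=D_me^{-x_m}/\Sigma$, so that $\sum w_m\le1$.

We shall build a measure $\nu$ of mass at most 1 on countably many subspaces, depending only on the collection. For each $(\mu,A)$ as above, we shall find integers $D,y\ge1$ with
$$\begin{gathered}y\le CA,\qquad Dy\le CA^2,\qquad\log D\le Cy+\log\Sigma,\\ \nu\{S:\dim S\le D,\ \operatorname{dist}^2(\mu,S)\le CA\}\ge e^{-y}.\end{gathered}\tag{4.1}$$
The measure will be
$$\nu=\tfrac12\nu_0+\sum_{a,j\ge0}2^{-a-j-3}\nu_{a,j},$$
where $\nu_0$ is the image of $w\otimes w$ under $(m,m')\mapsto S_m\wedge S_{m'}$. The measures $\nu_{a,j}$ are defined in Step 4.

*Step 2. Sorting the models.* Put
$$d_m=D_m+1,\qquad u_m=\sqrt{x_m/d_m},\qquad t_m=\frac{u_m}{1+2u_m}.$$
For $0<t<1/2$ we have $\mathbb Ee^{tV_m}=(1-2t)^{-D_m/2}e^{-t\phi_m-t(1-2t)b_m}$. Taking $t=t_m$ gives
$$\mathbb Ee^{t_mV_m}\le\exp\Big(-x_m-d_m\kappa(u_m)-\frac{u_mb_m}{(1+2u_m)^2}\Big),\tag{4.2}$$
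where
$$\kappa(u)=\frac{u(1+u)}{1+2u}-\frac12\log(1+2u)=\int_0^u\frac{2v^2\,dv}{(1+2v)^2}.$$
Thus $\kappa\ge0$, and $\kappa(u)\ge u/16$ for $u\ge1$. Since $x_m\ge1$ and $\Sigma\le A^2$, we also have
$$\Sigma/D_m\le2(u_mA)^2.\tag{4.3}$$

If $u_mA<1/8$, then (4.2) and (4.3) show that $m$ succeeds with probability at most $e^{1/8}w_m/32\le w_m/16$. The other models fall into the groups
$$\mathcal L_j=\{m:u_m\le1,\ 2^{j-3}\le u_mA<2^{j-2}\},\qquad\mathcal H_j=\{m:2^j<u_m\le2^{j+1}\},$$
for $j\ge0$. One of these models succeeds with probability at least $3/16$, which exceeds $2\sum_j2^{-j-5}$. Hence, for some $j$, either $\mathcal L_j$ or $\mathcal H_j$ contains a successful model with probability greater than $\delta=2^{-j-5}$.

*Step 3. The case of $\mathcal L_j$.* Put $z=2^j$ and $u=z/A$. Then $u/8\le u_m<u/4$ on $\mathcal L_j$, and $z\le8A$. Choose a finite subset of $\mathcal L_j$ such that the event $\Omega$ that one of its members succeeds has probability at least $\delta$. On $\Omega$, let $\hat m$ be the first successful member. Put
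$$\pi_m=\mathbb P(\hat m=m\mid\Omega),\qquad B=\sum_m\pi_mP_m,\qquad Z=\langle L,BL\rangle-\operatorname{tr}B,$$
and let $\|B\|$ denote the Hilbert–Schmidt norm. Everything in this step takes place in a finite-dimensional space.

Under the law with density proportional to $e^{t_mV_m}$, the vector $L$ is Gaussian with covariance $Q_m=I+2u_mP_m\preceq3I$. Whatever its mean, for $\eta>0$ the expectation of $e^{-\eta\langle L,BL\rangle}$ under this law is at most
$$\det\big(I+2\eta Q_m^{1/2}BQ_m^{1/2}\big)^{-1/2}\le\exp\big(-\eta\operatorname{tr}(BQ_m)+9\eta^2\|B\|^2\big).$$
Together with (4.2), this gives
$$\mathbb Ee^{t_mV_m-\eta Z}\le\exp\big(-x_m-u_mb_m/9-2\eta u_m\operatorname{tr}(BP_m)+9\eta^2\|B\|^2\big).$$
By Jensen's inequality, the left side is at least $\delta\pi_m\exp(-z/4-\eta\,\mathbb E[Z\mid\hat m=m])$.

Take logarithms and average with respect to $\pi$. We have $\sum\pi_m\operatorname{tr}(BP_m)=\|B\|^2$ and, by the Cauchy–Schwarz inequality, $\mathbb E[Z\mid\Omega]\le\sqrt{2/\delta}\,\|B\|$. With $\eta=u/72$ we obtain
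$$\sum_m\pi_m\Big[x_m+\log\pi_m+\frac{ub_m}{72}\Big]+9\eta^2\|B\|^2\le\frac z4+\log\frac1\delta+\eta\sqrt{2/\delta}\,\|B\|.$$
The last term is at most $\eta^2\|B\|^2+1/(2\delta)$, and $1/\delta=32z$. Moreover, by (4.3),
$$x_m=\log\frac1{w_m}+\log\frac{D_m}\Sigma\ \ge\ \log\frac1{w_m}+\log_+\frac{D_m}\Sigma-2\log z .$$
Writing $H=\sum\pi_m\log(\pi_m/w_m)\ge0$, we conclude that
$$H+\sum_m\pi_m\log_+\frac{D_m}\Sigma+u\sum_m\pi_mb_m+u^2\|B\|^2\le Cz.\tag{4.4}$$

Now draw $(m,m')$ from $\pi\otimes\pi$. The mean of $\operatorname{tr}(P_mP_{m'})$ is $\|B\|^2$. By (4.4) and Markov's inequality, the set $G$ of pairs satisfying
$$b_m+b_{m'}\le CA,\qquad\operatorname{tr}(P_mP_{m'})\le CA^2/z,\qquad D_m\le\Sigma e^{Cz}$$
has $\pi\otimes\pi$-probability at least $1/2$. The log-sum inequality gives
$$(\pi\otimes\pi)(G)\,\log\frac1{(w\otimes w)(G)}\le2H+\log2,$$
so $(w\otimes w)(G)\ge e^{-Cz}$. Lemma 1 now yields (4.1) with $y=\lceil Cz\rceil$.

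*Step 4. The case of $\mathcal H_j$.* Here the coefficient of $b_m$ in (4.2) can be small, and we use a packing argument of Fano type instead. Put $h=2^j$ and $g_m=\sqrt{d_mx_m}=d_mu_m\ge2h$. We have $1/\delta=32h\le512e^{g_m/32}$ and $\Sigma\le e^A$. So (4.2) gives, for $m\in\mathcal H_j$,
$$\mathbb P(V_m>-A)\le512\,\delta\,w_m\exp\Big(\frac{3A}2-\frac{g_m}{32}-\frac{b_m}{15h}\Big).$$
For a large numerical constant $C_1$, put
$$\mathcal H_{a,j}=\{m\in\mathcal H_j:g_m\le C_1A\},\qquad G=\{m\in\mathcal H_{a,j}:b_m\le C_1Ah\}.$$
The success probabilities of the models in $\mathcal H_j\setminus G$ sum to at most $\delta/2$. Therefore some member of $G$ succeeds with probability at least $\delta/2$, and $w(G)\ge e^{-CA}$. For $m\in\mathcal H_{a,j}$ we have
$$h\le C_1A,\qquad d_m\le C_1A/h,\qquad\phi_m\le CAh.\tag{4.5}$$
In particular $\delta\ge c/A$.

Fix $m'\in\mathcal H_{a,j}$ and let $\Pi=I-P_{m'}$. Let $\mathcal K$ be the set of all $\mu\in\mathbb H$ such that $\|\Pi\mu\|^2\le C_1Ah$ and some member of $\mathcal H_{a,j}$ succeeds with probability at least $\delta/2$. This set depends only on $(m',a,j)$.

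*Claim. The set $\Pi\mathcal K$ is covered by $e^{CA}$ balls of squared radius $CA$.*

Let $\bar P_m$ be the projection on $\Pi S_m$, and put
$$F=\sup_{m\in\mathcal H_{a,j}}\big(\|\bar P_mX\|^2-\phi_m\big).$$
Since $S_m\subset S_{m'}\oplus\Pi S_m$, we have $V_m\le\|P_{m'}L\|^2+F-T(\Pi\mu)$ for $m\in\mathcal H_{a,j}$. Let $\mu\in\mathcal K$. By (4.5) and Gaussian tail bounds, each of the events $\{\|P_{m'}L\|^2>CA\}$ and $\{T(\Pi\mu)>CAh\}$ has probability at most $\delta/8$ when $C$ is large. Hence
$$E_\mu=\{F\ge T(\Pi\mu)-CA,\ \ T(\Pi\mu)\le CAh\}$$
has probability at least $\delta/4$. This event depends only on the restriction of $X$ to $S_{m'}^\perp$. It thus has the same probability under the law $\mathbb Q_{\Pi\mu}$ of $X$ with mean $\Pi\mu$.

Put $t=1/2-1/(4h)$. On $E_\mu$,
$$\frac{d\mathbb Q_{\Pi\mu}}{d\mathbb Q_0}=e^{T(\Pi\mu)/2}\le e^{CA}e^{tF}.$$
Also, by (4.5) and $\phi_m\ge2x_m$,
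$$\int e^{tF}\,d\mathbb Q_0\le\sum_{m\in\mathcal H_{a,j}}(2h)^{D_m/2}e^{-t\phi_m}\le e^{CA}\sum_me^{-x_m}\le e^{CA}.$$

Suppose that $\mu_1,\dots,\mu_M\in\mathcal K$ have projections at mutual distance at least $r$. The events
$$W_i=\{T(\Pi\mu_i)>T(\Pi\mu_l)\text{ for all }l\ne i\}$$
are disjoint, and $\mathbb Q_{\Pi\mu_i}(W_i^c)\le Me^{-r^2/8}$. If this is at most $\delta/8$, then
$$M\delta/8\le\sum_i\mathbb Q_{\Pi\mu_i}(E_{\mu_i}\cap W_i)\le e^{C_2A},$$
with $C_2$ numerical. Choose $M=\lceil e^{C_3A}\rceil>8e^{C_2A}/\delta$, and then $r^2=C_4A$ so that $Me^{-r^2/8}\le\delta/8$. We reach a contradiction. A maximal $r$-separated subset of $\Pi\mathcal K$ therefore has fewer than $M$ points, which proves the claim.

Define $\nu_{a,j}$ as follows. Each $m'\in\mathcal H_{a,j}$ with $\mathcal K\neq\emptyset$ spreads its mass $w_{m'}$ uniformly over the subspaces $S_{m'}+\mathbb Rv$, where $v$ runs over the centers of the covering. The given $\mu$ belongs to $\mathcal K$ for every $m'\in G$. Since $w(G)\ge e^{-CA}$ and $2^{-a-j-3}\ge c/A^2$, (4.1) holds with $D=y=\lceil CA\rceil$.

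*Step 5. The new collection.* For each pair of positive integers $(D,y)$, apply Lemma 2 with $\varepsilon=e^{-y}$ to the normalized restriction of $\nu$ to dimensions at most $D$, when that restriction is nonzero. This gives at most $CD^3e^{3y}$ subspaces. Replace $\{0\}$ by a line if it occurs, and give each subspace the weight
$$x'=4y+6\log D+C_5 .$$
For $C_5$ large, the union $\mathcal C'$ of these lists is normalized.

For the pair $(D,y)$ of (4.1), one listed subspace is within squared distance $CA$ of $\mu$. Its weight satisfies $x'\le C(y+\log\Sigma)\le CA$, and $Dx'\le CA^2\log(e\Sigma)$. This proves Theorem 1. □

**4.3. Proof of Corollary 1.** The upper bound follows from (2.3), since $\Gamma_n\ge1/n$. For (2.4), apply Theorem 1 with
$$A=\sqrt\Sigma+2n\sup_{\mathcal S}\mathcal R_s(\hat\theta)^{1/2}.$$
Its hypothesis holds by Markov's inequality. If $A$ is defined from the quadratic risk instead, then $n(\hat\theta-\theta)>-A$ with probability at least $3/4$, while $L(s)\le0$ with probability at least $1/2$. On the intersection of these events, $n\Delta>-A$. □

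## 5. Proofs for the sequence model

**5.1. Two preliminary results.** The first provides a signal that is hard for all trade-offs between dimension and weight at once.

**LEMMA 3.** *Let $A\ge4$ be a power of 2, and let $\mathcal I$ be the set of powers of 2 in $[\log A,A]$. For $x\in\mathcal I$, define $l(x)$ by $2^{l(x)}=256A^2/x$. For every normalized collection $\mathcal C$ there is an $s$ with $\rho(s,\mathcal C)>A/n$ of the following form. It vanishes outside the levels $l(x)$, $x\in\mathcal I$. On level $l(x)$ it has exactly $256x$ nonzero coordinates, of equal modulus, whose squares sum to $4A/n$.*

PROOF. Cut level $l(x)$ into $k=256x$ equal groups. In each group, independently, put a random sign at a uniform random position, and call the resulting vector $\xi$. Let $s$ equal $(4A/(nk))^{1/2}\xi$ on this level.

Only models with $\sqrt{D_mx_m}+x_m\le A$ need be considered. For each of them there is an $x\in\mathcal I$ with $x_m\le x$ and $D_m\le2A^2/x$. Indeed, if $D_m\le A$, take $x=A$. Otherwise $x_m\ge\log D_m>\log A$, and we take the least power of 2 not smaller than $x_m$.

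Let $P$ project on the image of $S_m$ under restriction to level $l(x)$. Then
$$\|s-s_m\|^2\ge\frac{4A}{nk}\big(k-\|P\xi\|^2\big),\qquad\mathbb E\|P\xi\|^2\le kD_m2^{-l(x)}\le k/4 .$$
We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). It states that if $Z$ is a function of independent variables, $Z_i$ is its infimum over the $i$th variable, and $\sum(Z-Z_i)^2\le v$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}$.

Write $Z=\|P\xi\|=\langle\xi,\zeta\rangle$, with $\zeta$ in the range of $P$ and $\|\zeta\|\le1$. Changing group $i$ lowers $Z$ by at most twice the norm of $\zeta$ on that group, so we may take $v=4$. Hence $\mathbb P(Z>\frac34\sqrt k)\le e^{-k/128}$, and
$$\mathbb P\big(\|s-s_m\|^2\le A/n\big)\le e^{-2x}\le A^{-1}e^{-x_m}.$$
The sum over $m$ is less than 1, so some realization of $s$ has the required property. □

**LEMMA 4.** *Let $1\le k\le N-N_0$. Consider the models spanned by $\{1,\dots,N_0\}\cup I$, where $I\subset\{N_0+1,\dots,N\}$ and $|I|=k$. Give them a common weight that makes the collection normalized, and take equality in (2.1). Then*
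$$\mathcal R_s(\tilde\theta)\le C\Big[\min_I\Big(\sum_{\lambda>N_0,\ \lambda\notin I}\beta_\lambda^2\Big)^2+\frac{N_0+k^2\log^2(eN)}{n^2}\Big].$$

PROOF. All the penalties are equal, so
$$\tilde\theta=\sum_{\lambda\le N_0}(Y_\lambda^2-1/n)+\max_I\sum_{\lambda\in I}(Y_\lambda^2-1/n).$$
The first sum contributes $n^{-1}\sum_{\lambda\le N_0}(\varepsilon_\lambda^2-1)$ to $\Delta$. The second differs by a constant of size at most $Ck\log(eN)/n$ from the LM estimator of $\sum_{\lambda>N_0}\beta_\lambda^2$ built on the sets $I$ with weight $\log(kN^k)$. Apply (2.3) to that estimator. □

**5.2. Proof of Theorem 2.** A model of type $(J,i)$ has dimension at most $2^{J+2}$. The logarithm of the number of such models is at most
$$\sum_r\log\binom{2^{i+r}}{k_r}\le2^i\sum_{r\ge1}r^{-3}\log(e2^rr^3)\le3\cdot2^i .$$
Therefore
$$\sum_mD_me^{-x_m}\le4e^{-3}\sum_{J\ge0}(2/e^2)^J\sum_{i\ge0}e^{-2^i}<1 .$$

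From now on the constants may depend on $(\alpha,p,q,R)$. If $z_1\ge z_2\ge\dots\ge0$, then
$$\sum_{j>k}z_j^2\le(k+1)^{-\tau}\Big(\sum_jz_j^p\Big)^{2/p}.\tag{5.1}$$
Apply this to the Euclidean norms of the blocks of level $J+r$. As $p<2$, their $p$th powers sum to at most $\sum_{\Lambda(J+r)}|\beta_\lambda|^p$. Since $k_r+1\ge2^i/r^3$, we obtain
$$\rho(s,\mathcal C)\le2^{-i\tau-2J\alpha'}\bar R_J^2+\frac Cn\sqrt{2^J(2^i+J)},\qquad\bar R_J^2=\sum_{r\ge1}r^{3\tau}2^{-2r\alpha'}R_{J+r}^2\le C .$$

Put $A=n\psi_n$. If $\alpha<\tau$, take $i=J$ and $2^J\asymp A$. If $\alpha>\tau$, take $2^i\asymp\log n$ and $2^J\asymp A^2/\log n$.

If $\alpha=\tau$, then $2\alpha'=\tau$. Take $i+J=\ell$, where $2^\ell\asymp A^2$, and let $J$ range over $[\ell/2,3\ell/4]$. For finite $q$ we have
$$\bar R_J^q\le C\sum_{r\ge1}2^{-r\alpha'q/2}R_{J+r}^q,$$
so that $\sum_J\bar R_J^q\le C$. Some $J$ in the range thus has $\bar R_J^2\le C(\log n)^{-2/q}$, and this is also true for $q=\infty$.

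In all three cases $\rho(s,\mathcal C)\le CA/n$, and (2.3) gives (i).

For (ii), let $A$ now be a power of 2. The signal of Lemma 3 satisfies
$$R_{l(x)}^2=CA^{1+4\alpha'}x^{\tau-2\alpha'}/n .$$
Summing over $x\in\mathcal I$ gives $\|(R_l)\|_q^2\le CA^{1+4\alpha'}\omega/n$, where
$$\omega=\begin{cases}A^{\tau-2\alpha'},&\alpha<\tau,\\(\log A)^{2/q},&\alpha=\tau,\\(\log A)^{\tau-2\alpha'},&\alpha>\tau.\end{cases}$$
If $A$ is the largest power of 2 below $c\,n\psi_n$, with $c$ small, the signal belongs to $\mathcal B_{\alpha,p,q}(R)$. Hence $\Gamma_n(\mathcal B_{\alpha,p,q}(R))\ge c\psi_n$, and Corollary 1 applies. □

**5.3. Proof of Theorem 3.** Put $b=\lceil4k\rceil$ and
$$U=\Big\{u\in[0,1]^N:\ \sum_\lambda u_\lambda=b,\ \ \big(\sqrt{u_\lambda/n}\big)_\lambda\in\mathcal S\Big\}.$$
This set is compact. Suppose first that it is nonempty.

Every probability $\pi$ on $U$ satisfies $\iint e^{\langle u,u'\rangle}d\pi\,d\pi\ge2$. Suppose otherwise, draw $u$ from $\pi$, and put $s_\lambda=\pm\sqrt{u_\lambda/n}$ with independent random signs. The likelihood ratio of the resulting mixture $\bar{\mathbb P}$ with respect to $\mathbb P_0$ has second moment
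$$\iint\prod_\lambda\cosh\sqrt{u_\lambda u_\lambda'}\;d\pi\,d\pi\le\iint e^{\langle u,u'\rangle/2}d\pi\,d\pi\le\sqrt2 .$$
Let $E$ be the event that the given estimator is at least $b/(2n)$. Then $\mathbb P_0(E)\le1/4$ and $\bar{\mathbb P}(E)\ge3/4$. This contradicts $\bar{\mathbb P}(E)^2\le\sqrt2\,\mathbb P_0(E)$.

Now let $\pi$ minimize $\iint e^{\langle u,u'\rangle}d\pi\,d\pi$, and put
$$f(v)=\log\int e^{\langle v,u\rangle}d\pi(u).$$
Perturbing $\pi$ towards a point mass shows that $f\ge\log2$ on $U$. The function $f$ is convex, $f(0)=0$, and its partial derivatives are nonnegative and sum to $b$. Since $e^x\le1+2x$ on $[0,1]$, we also have $f(v+e_\lambda)\le f(v)+2\partial_\lambda f(v)$. Put
$$I(v)=\{\lambda:\partial_\lambda f(v)>1/(4b)\},\qquad\text{so that }|I(v)|\le4b^2 .$$

Let $s\in\mathcal S$ and $z_\lambda=\min(ns_\lambda^2,1)$. We claim that
$$\sum_{\lambda\notin I(v)}z_\lambda<b\quad\text{for some }v\in\mathbb N^N\text{ with }\sum_\lambda v_\lambda<b.\tag{5.2}$$
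If not, start from $v=0$ and repeat the following $b$ times: add $e_\lambda$ to $v$, with $\lambda$ drawn outside $I(v)$ with probability proportional to $z_\lambda$. At each step $\lambda$ has probability at most $z_\lambda/b$, and $f$ increases by at most $1/(2b)$. The mean $\bar v$ of the final point satisfies $\bar v\le z$ and $\sum\bar v_\lambda=b$. By solidity, $\bar v\in U$. Convexity then gives $\log2\le f(\bar v)\le1/2$, which is false.

If $U$ is empty, solidity shows that (5.2) holds with $I(v)=\emptyset$.

Take as models the coordinate sets $\{1\}\cup I(v)\cup I'$, with $v$ as in (5.2) and $|I'|<b$. There are at most $(N+1)^{2b}$ of them, each of dimension at most $5b^2$. A common weight $Cb\log(N+1)$ makes the collection normalized. For a given $s$, choose $v$ by (5.2) and put $I'=\{\lambda\notin I(v):z_\lambda=1\}$. Then $\|s-s_m\|^2\le b/n$, so (2.3) gives the stated bound for $\mathcal R_s$.

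It remains to bound $\theta/n$. If $n\theta\ge1$, the points $s$ and $(1-(n\theta)^{-1/2})s$ of $\mathcal S$ are at distance $n^{-1/2}$, and their squared norms differ by at least $\sqrt{\theta/n}$. Le Cam's two-point bound gives $\theta/n\le Ck^2/n^2$. This inequality is trivial when $n\theta<1$, and (i) follows.

For (ii), let $\mathcal S$ consist of the $s\in\mathbb R^N$ with $n\|s\|^2\le k^2$ that have at most $512k$ nonzero coordinates beyond the index $N_0=512k^2$. Lemma 4 bounds its minimax risk by $Cn^{-2}k^2\log^2k$.

Apply Lemma 3 with $A=k^{3/2}$. The levels with $x\ge k$ lie below $N_0$. The other levels lie below $N$ and carry at most $256k$ nonzero coordinates in all. Also $n\|s\|^2=4A|\mathcal I|\le k^2$ for large $k$. The signal therefore belongs to $\mathcal S$, so $\Gamma_n(\mathcal S)\ge k^{3/2}/n$. Corollary 1 concludes the proof. □

**5.4. Proof of Theorem 4.** For (i), let $M=\lceil e^{A^2}\rceil$. Take $M$ orthogonal lines with weight $x=\log(2M)$, and one further orthogonal line with weight $4A$. This last line shows that $n\rho(0,\mathcal C)\le5A$ for large $A$.

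Let $s=0$. With probability tending to 1 as $A\to\infty$, the largest of the first $M$ squared noise coordinates is at least $2\log M-2\log\log M$. The corresponding criterion, multiplied by $n$, is then at least
$$2\log M-2\log\log M-2-2\sqrt{2x}-2x\ \ge\ -3A .$$
For the last line the same quantity is at most $-7A$, again with probability tending to 1. Hence one of the first $M$ lines is selected, and $n\tilde\theta\ge2\log M-2\log\log M-1\ge A^2$.

For (ii), let $\hat\theta_K$ be the LM estimator with the given penalty, and let $\hat\theta_1$ be the one with equality in (2.1). Then
$$n(\tilde\theta-\hat\theta_K)=K(\phi_{\hat m}-D_{\hat m}),\qquad(K-1)(\phi_{\hat m}-D_{\hat m})\le n(\hat\theta_1-\hat\theta_K).$$
So $0\le\tilde\theta-\hat\theta_K\le\frac K{K-1}(\hat\theta_1-\hat\theta_K)$, and it suffices to apply (2.2) to $\hat\theta_1$ and $\hat\theta_K$.

For (iii), put $\gamma=p/(1+2p\alpha')$ and apply Lemma 4 with
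$$N_0=\lceil n^\gamma\rceil,\qquad k=\lceil\sqrt{N_0}\,\rceil,\qquad N=2N_0+\lceil n^{1/(2\alpha')}\rceil .$$
On the Besov body, $\sum_{\lambda>M}|\beta_\lambda|^p\le CM^{-p\alpha'}$ for every $M\ge1$. By (5.1), the best set $I$ leaves a sum of squares at most
$$Ck^{-\tau}N_0^{-2\alpha'}+CN^{-2\alpha'}\le Cn^{-1+\gamma/2}.$$
Lemma 4 then gives $\mathcal R_s(\tilde\theta)\le Cn^{-2+\gamma}\log^2n$. □
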